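# Training Overparameterized Two-Layer Neural Networks is ∃ℂ-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a two-layer ReLU network with a prescribed number of neurons to given data is ∃ℝ-complete, as shown by Bertschinger, Hertrich, Jungeblut, Miltzow and Weber [NeurIPS 2023]. We ask what remains of this hardness when the network may be $\rho$ times wider than necessary. For $\rho\ge3$ and any number of inputs and outputs, we reduce the problem to Hilbert's Nullstellensatz, the solvability of polynomial equations over the *complex* numbers. Under the generalized Riemann hypothesis, tripling the width thus moves training into the polynomial hierarchy.

We prove matching lower bounds and treat all constants $\rho\ge2$ and all depths. With one hidden layer and $k$ outputs, the problem is in NP for $\rho\ge k$ and ∃ℂ-complete for $3\le\rho<k$. In every other case, it is equivalent to approximating the smallest norm of a complex solution, which is PosSLP-hard. Finally, algebraic weights of arbitrarily large degree remain necessary under every constant overparameterization.

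## 1 Introduction

Training a neural network is a problem of real algebraic geometry. Abrahamsen, Kleist and Miltzow [1] made this precise by proving it ∃ℝ-complete, that is, as hard as solving polynomial equations over the reals. Bertschinger, Hertrich, Jungeblut, Miltzow and Weber [6] proved the same for fully connected ReLU networks with one hidden layer and two outputs.

The reduction in [6] depends on an exact budget of neurons. Its data force as many breaklines as there are neurons, and the analysis of each gadget starts from this count. In practice there is no such budget, and the usual response to a difficult training problem is to widen the network. This raises the question of whether the algebraic difficulty of training survives overparameterization.

For the instances of [6] it does not. With twice the width, the two outputs can be trained separately, and training a single output is in NP [3]. However, this costs a factor of $k$ for $k$ outputs, and it does not help with deeper networks.

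We show that a factor of three changes the nature of two-layer training, regardless of $k$. Three real neurons can simulate one neuron with complex weights, so the order of the real numbers stops playing a role. What remains is Hilbert's Nullstellensatz, which lies in AM under the generalized Riemann hypothesis (GRH) [14]. We then show that this is tight in three ways. No larger constant makes the problem any easier. With a smaller constant, the order of the reals matters again. With a second hidden layer, it matters for every constant.

The lower bounds cannot use gadgets in the manner of [6], because spare neurons can disable any single gadget. Instead, we spread a solution over all neurons, such that any constant fraction of them determines a moment matrix of low rank.

**Outline.** Section 2 defines the problems and Section 3 states the results. We discuss their scope in Section 4 and earlier work in Section 5. Section 6 explains the main ideas. Sections 7, 8 and 9 prove membership, hardness and algebraic universality.

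## 2 Preliminaries

**Neural Networks.** All our networks are fully connected and use $\operatorname{ReLU}(t)=\max\{0,t\}$.

**Definition 1.** A *network with $h$ hidden layers and width $m$* consists of inputs, $h$ layers of at most $m$ hidden neurons each, and outputs. A hidden neuron applies ReLU to its *preactivation*, an affine function of the previous layer with real coefficients. It is *active* if the preactivation is positive. Each output is a linear function of the last hidden layer. For $h=1$ we speak of a *two-layer* network.

A network *fits* a data point $(x;y)$ if it maps $x$ to $y$.

**Definition 2.** Let $h,k\ge1$ be integers and let $\rho\ge1$ be rational. $\mathrm{Train}(h,k,\rho)$ is the following promise problem.

- **Input:** Rational data points with labels in $\mathbb Q^k$, and an integer $m$ in unary.
- **Yes:** Some network with $h$ hidden layers and width $m$ fits all data points.
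- **No:** No network with $h$ hidden layers and width $\rho m$ does.

We write $k=\infty$ if the number of outputs is part of the input.

All reductions are deterministic polynomial-time many-one reductions that respect the promises. Two problems are *equivalent* if each reduces to the other.

**Polynomial Equations.** A *system* is a finite set of integer polynomials of degree at most two, and a *solution* is a common zero. The class ∃ℝ consists of the problems that reduce to deciding whether a system has a real solution. Deciding whether it has a complex solution is called *Hilbert's Nullstellensatz* (HN), and it defines the class ∃ℂ in the same way. We have $\mathrm{NP}\subseteq\exists\mathbb C\subseteq\exists\mathbb R$. Koiran [14] proved that GRH implies $\exists\mathbb C\subseteq\mathrm{AM}$, and AM lies in the second level of the polynomial hierarchy. No such bound is known for ∃ℝ.

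We also need a variant in which the size of the solution matters. The promise problem **Disk-HN** asks to distinguish systems that have a complex solution $\zeta$ with $\|\zeta\|_\infty\le1$ from systems that have none with $\|\zeta\|_\infty\le2$.

Finally, **PosSLP** asks whether the integer computed from $1$ by a given circuit with gates $+,-,\times$ is positive [2]. It is not known to lie in the polynomial hierarchy. A proof that it does would also place the sum-of-square-roots problem there.

## 3 Results

Our main result describes two-layer networks.

**Theorem 3.** *Let $\rho\ge2$ and $k\in\mathbb N\cup\{\infty\}$. Then $\mathrm{Train}(1,k,\rho)$ is*

1. *in NP if $k\le\rho$,*
2. *∃ℂ-complete if $k>\rho$ and $\rho\ge3$, and*
3. *equivalent to Disk-HN if $k>\rho$ and $\rho<3$.*

In deeper networks, neither the number of outputs nor the value of $\rho\ge2$ makes a difference.

**Theorem 4.** *Let $h\ge2$, $\rho\ge2$ and $k\in\mathbb N\cup\{\infty\}$. Then $\mathrm{Train}(h,k,\rho)$ is equivalent to Disk-HN. Hardness holds for one output and labels in $\{0,1\}$.*

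The following proposition locates Disk-HN among familiar problems.

**Proposition 5.** *Both HN and PosSLP reduce to Disk-HN, and Disk-HN is in ∃ℝ.*

Together with Koiran's theorem, we obtain:

**Corollary 6.** *Under GRH, $\mathrm{Train}(1,\infty,3)$ is in AM, so it is not ∃ℝ-hard unless $\exists\mathbb R\subseteq\mathrm{AM}$. Unconditionally, $\mathrm{Train}(1,3,\rho)$ is PosSLP-hard for every $\rho<3$, and $\mathrm{Train}(2,1,\rho)$ is PosSLP-hard for every $\rho$.*

Our reduction also gives a form of algebraic universality that tolerates spare neurons.

**Theorem 7.** *Let $\alpha$ be a real algebraic number and let $1\le\rho<k<\infty$. There are rational data with $k$ outputs and an integer $m$ such that:*

- *a two-layer network of width $m$ with weights and biases in $\mathbb Q[\alpha]$ fits the data;*
- *if a two-layer network of width $\rho m$ with weights and biases in a field $\mathbb F\subseteq\mathbb R$ fits the data, then the minimal polynomial of $\alpha$ has an irreducible factor of degree at most $\rho$ over $\mathbb F$.*

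In particular, $[\mathbb F:\mathbb Q]\ge\deg(\alpha)/\rho$. Width $km$ always permits rational weights (Proposition 10). Hence the worst-case cost of insisting on rational weights is exactly a factor of $k$.

## 4 Discussion

**Implications of ∃ℂ-Completeness.** Koiran's protocol certifies a complex solution through solutions modulo primes. Under GRH, a network of width $m$ therefore leads to a short randomized proof that width $3m$ suffices, even if the weights have exponential algebraic degree. We do not obtain an efficient training algorithm, since HN is NP-hard.

**Number of Hidden Neurons.** For three or more outputs, the factor three cannot be lowered unless $\mathrm{PosSLP}\in\exists\mathbb C$. Our lower bounds carry over to $\rho<2$, but our upper bounds do not, and we do not study that range. The exponents in our hardness reductions depend on $\rho$, so they do not cover growing factors.

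**Number of Input Neurons.** Unlike the reduction in [6], ours use an unbounded number of inputs. The upper bounds hold for any number.

**Target Error.** We consider exact fitting, which is also the case proved hard in [6]. A positive target error adds inequalities on the outputs, and our reduction to HN does not handle these.

**The Complexity of Disk-HN.** We do not know whether Disk-HN is ∃ℝ-hard. It can express that a number is close to the positive real axis, but a system may have non-real solutions with doubly exponentially small imaginary parts. By Theorem 4, this one question decides whether overparameterized training is ∃ℝ-hard for all $h\ge2$ and $\rho\ge2$.

## 5 Related Work

**Complexity of Neural Network Training.** The closest earlier result is the ∃ℝ-completeness of $\mathrm{Train}(1,2,1)$, with algebraic universality at the same width [6]. Two-layer training with one output is in NP by the method of Arora, Basu, Mianjy and Mukherjee [3], and it is NP-hard already for two inputs [11]. For threshold units, Khot and Saket [13] proved hardness against any constant number of neurons, assuming $\mathrm{NP}\ne\mathrm{RP}$.

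**Overparameterization.** Consistent data can be fit once there are about as many neurons as data points [22]. Livni, Shalev-Shwartz and Shamir [16] study larger networks as a way around hardness. At constant depth, duplicating shared neurons linearizes the equations at the price of a polynomial blow-up. This idea appears in work of Maass [17] and of Brand, Ganian and Rocton [7]. We are not aware of an earlier constant factor that changes the complexity for arbitrarily many outputs.

**Existential Theory of the Reals.** Recent preprints place ∃ℝ in the counting hierarchy [18, 19]. Stade [21] proved a PCP theorem for ∃ℝ, which Dorfer, Hahn, Kirn, Miltzow and Vogtenhuber [9] applied to geometric problems. These hardness results allow violated constraints, whereas we allow a larger solution. We use no PCP theorem.

**Moment Matrices.** Shitov [20] showed that exact rank problems capture polynomial equations over the ground field. Recovering points from a moment matrix of low rank is the flat extension method of Curto and Fialkow [8]; see also Laurent and Mourrain [15]. Guruswami, Ren and Tang [12] use it to prove NP-hardness of a rank gap problem over finite fields. Our Lemma 16 is a version of this method, with a norm bound in the style of Turán's power sum estimates.

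## 6 Proof Ideas

**Complex Neurons.** Once we fix the data points on which each neuron is active, a neuron contributes an affine map of rank one on its active set. Suppose that we solve the resulting equations over $\mathbb C$ and ignore all sign conditions. The real part of each map has rank at most two. Two real neurons compute this part if we add a steep function that gives them the correct active set. A third neuron cancels the steep function. If the complex preactivations are close to the real axis, the third neuron is unnecessary, and the simulation works at any depth.

**Variables.** In our lower bounds, the inputs of the network are coefficient vectors of polynomials. The intended weights evaluate them at a solution $\alpha$. A dishonest network uses other linear functionals, and we force these to vanish on low-degree multiples of the equations.

**Multiplication.** The $j$-th intended neuron maps a polynomial $f$ to $c_j(\alpha)\operatorname{ReLU}(f(\alpha))$, where $c_j$ is a known vector of $k$ polynomials. If $\rho<k$, then many intended neurons must be replaced by fewer than $k$ neurons. This makes certain determinants vanish for many $j$, and hence identically. We deduce that a functional has low rank and extract a complex solution from it. If only two neurons are available, their signs also bound the norm of the solution.

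**Deep Networks.** Here we use only that all gradients lie in the span of the first-layer weight vectors. Each piece of data then yields a functional that approximately respects a few multiplications. The colorful Helly theorem provides one functional that respects all of them.

## 7 Membership

### 7.1 Three Real Neurons per Complex Neuron

The following lemma extends the familiar simulation of a threshold unit by two ReLU neurons [16].

**Lemma 8.** *Let $\mathcal X$ be a finite set of inputs, let $g,u_1,\dots,u_r$ be affine functions, and let $c_1,\dots,c_r\in\mathbb R^k$. Put $A=\{x\in\mathcal X:g(x)>0\}$. Then $\mathbf 1_A(x)\sum_l c_lu_l(x)$ is computed on $\mathcal X$ by a two-layer network of width $r+1$.*

*Proof.* After lowering $g$ slightly, it has no zero on $\mathcal X$ and defines the same set $A$. For a large integer $\lambda$, each $\lambda g+u_l$ has the sign of $g$ on $\mathcal X$. Now take
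$$\sum_l c_l\operatorname{ReLU}(\lambda g+u_l)-\Big(\sum_l c_l\Big)\operatorname{ReLU}(\lambda g).\qquad\square$$

**Proposition 9.** *$\mathrm{Train}(1,\infty,3)$ reduces to HN.*

*Proof.* Let $\mathcal X$ be the set of inputs in the data. Introduce variables $\beta_{i,x}$ with $\beta_{i,x}^2=\beta_{i,x}$ for $1\le i\le m$ and $x\in\mathcal X$. They encode sets $A_1,\dots,A_m\subseteq\mathcal X$. Linear programming tests in polynomial time whether each $A_i$ has the form required in Lemma 8. Write this test as a Boolean circuit, translate its gates into quadratic equations, and require it to accept.

Next, introduce variables for vectors $c_i\in\mathbb C^k$ and complex affine functions $u_i$. For each data point $(x;y)$, require
$$\sum_{i=1}^m\beta_{i,x}\,c_i\,u_i(x)=y.$$
Auxiliary variables make these equations quadratic.

A fitting network of width $m$ gives a solution. Conversely, take any complex solution and pass to real parts. We have
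$$\operatorname{Re}(c_iu_i)=\operatorname{Re}c_i\operatorname{Re}u_i-\operatorname{Im}c_i\operatorname{Im}u_i .$$
By Lemma 8, each summand needs three neurons, so width $3m$ suffices. $\square$

For completeness, we record the consequence of [3] mentioned in the introduction.

**Proposition 10.** *If a two-layer network of width $m$ fits rational data with $k$ outputs, then so does one of width $km$ with rational weights of polynomial length. Hence $\mathrm{Train}(1,k,\rho)$ is in NP for $k\le\rho$.*

*Proof.* Give each output its own copy of the hidden layer and rescale so that all output weights lie in $\{-1,0,1\}$. Fix these weights and the weak signs of all preactivations. The remaining conditions form a feasible linear program, which has a rational solution of polynomial length. $\square$

### 7.2 Two Real Neurons per Complex Neuron

We use the following standard bound.

**Theorem 11** (see Basu and Roy [5]). *Let $S\subseteq\mathbb R^n$ be a nonempty set defined by a conjunction of polynomial equations and weak inequalities with integer coefficients, of fixed degree and total length $t\ge2$. There is a constant $c$, depending only on the degree, such that $S$ contains a point of norm less than $2^{2^{t^c}}$. If $S$ is bounded, all its points satisfy this bound.*

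Let $\Sigma=\{z\in\mathbb C:|\operatorname{Im}z|\le\operatorname{Re}z\}$. Disk-HN can relax the condition $z\ge0$ to $z\in\Sigma$.

**Lemma 12.** *From a system $\Phi$ one can compute in polynomial time a system $\Psi$ such that:*

1. *if $\Phi$ has a nonnegative real solution, then $\Psi$ has a solution with all coordinates in $[-1,1]$;*
2. *if $\Psi$ has a complex solution, then so does $\Phi$;*
3. *if $\Psi$ has a complex solution of maximum norm at most $2$, then $\Phi$ has a solution with all coordinates in $\Sigma$.*

*Proof.* Suppose that $\Phi$ has a nonnegative solution. Fix its zero coordinates, adjoin inverses of the others, and apply Theorem 11. We obtain a nonnegative solution whose nonzero coordinates lie between $2^{-2^s}$ and $2^{2^s}$, for an integer $s$ that is polynomial in the length of $\Phi$.

We encode such numbers in floating-point form. The system $\Psi$ contains $2\xi_0=1$ and $\xi_{l+1}=\xi_l^2$ for $0\le l\le s$, so $\xi_l=2^{-2^l}$. For each variable $X$ of $\Phi$, it has variables $X',V$, Boolean variables $\beta,e_0,\dots,e_{s+1}$, and the equation
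$$X'=\beta\cdot\frac{3+V}4\cdot\prod_{l=0}^{s+1}(1-e_l+e_l\xi_l).$$
Factors and partial products receive their own variables, which makes all equations quadratic. Each polynomial $p(X)$ of $\Phi$ is replaced by $\xi_s^2\,p(X'/\xi_s)$.

Every $X'\in\{0\}\cup[\xi_s^2,1]$ has such a representation with all variables in $[-1,1]$. This proves (1). Setting $X=X'/\xi_s$ proves (2). If $|V|\le2$, then $|\arg(3+V)|\le\arcsin(2/3)<\pi/4$. All other factors are nonnegative reals, which proves (3). $\square$

**Proposition 13.** *For every $h$, the problem $\mathrm{Train}(h,\infty,2)$ reduces to Disk-HN.*

*Proof.* We describe a fitting network of width $m$ by a system $\Phi$ in nonnegative variables. Each weight and bias is a difference of two variables. For each hidden neuron and data point there are variables $P,Q$ with $PQ=0$. We require $P-Q$ to equal the preactivation, computed from the inputs or from the variables $P$ of the previous layer. We also require the outputs to equal the labels. Now apply Lemma 12.

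It remains to turn a solution with coordinates in $\Sigma$ into a real network of width $2m$. Replace each neuron by two neurons with preactivations $\operatorname{Re}z\pm\operatorname{Im}z$, where $z=P-Q$. Since $P,Q\in\Sigma$ and one of them is zero, these neurons output $\operatorname{Re}P\pm\operatorname{Im}P$. Both $\operatorname{Re}P$ and $\operatorname{Im}P$ are linear in these two values. By induction, the required preactivations are real affine functions of the previous layer. The outputs take real parts. $\square$

Propositions 9, 10 and 13 give all upper bounds in Theorems 3 and 4.

## 8 Hardness

We first collect the common tools. Section 8.2 treats two-layer networks and Section 8.3 treats deeper ones.

### 8.1 Preparing the Reductions

**Lemma 14.** *An instance of HN or Disk-HN can be transformed in polynomial time into a system $\Phi$ that has a solution in $[-1,1]^n$ in the yes-case. In the no-case, the following holds.*

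1. *For HN, the system $\Phi$ has no complex solution.*
2. *For Disk-HN and a given unary integer $e\ge1$, the system $\Phi$ has no real solution, and every complex solution satisfies $\|\zeta\|_\infty>2^{2^e-1}$.*

*Proof.* To *split* a system, substitute $X=U+\mathrm iV$ and replace each polynomial $p=p'+\mathrm ip''$ by $p',p''\in\mathbb Z[U,V]$. A complex solution of the old system gives a real solution of the new one. Any complex solution $(U,V)$ of the new system gives the solution $U+\mathrm iV$ of the old one.

For (1), split the system, write each variable as a difference of two variables, and apply Lemma 12. For (2), first adjoin the powers $X^2,X^4,\dots,X^{2^e}$ of every variable. Then split the system. Finally, add $Y^2+Y'^2=1$ with a fresh variable $Y'$ for every variable $Y$, so that every real solution lies in the unit cube. $\square$

*Proof of Proposition 5.* Lemma 14(1) reduces HN to Disk-HN. For PosSLP, write down the gate equations, with each gate value a difference of two variables. Require the output to equal $1+X$, and apply Lemma 12. If the output is not positive, then $X$ is a negative real and thus lies outside $\Sigma$. Lastly, the yes-condition of Disk-HN is an existential sentence about real and imaginary parts. $\square$

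**Pseudo-Solutions.** Let $\mathcal P_t$ be the space of real polynomials of degree at most $t$ in the variables $X_1,\dots,X_n$ of $\Phi$. We use the monomials as its basis.

**Definition 15.** A *pseudo-solution of order $D$* is a linear functional $L$ on $\mathcal P_{2D}$ such that $L(1)\ne0$ and $L(pf)=0$ for all $p\in\Phi$ and $f\in\mathcal P_{2D-2}$. Its *rank* is the rank of the bilinear form $L(fg)$ on $\mathcal P_D$.

Evaluation at a real solution is a pseudo-solution of rank one. The next lemma is a converse for bounded rank.

**Lemma 16.** *Let $L$ be a pseudo-solution of order $3R$ and rank $r\le R$, whose values on monomials lie in a field $\mathbb F\subseteq\mathbb R$. Suppose that $|L(\mu)|\le C|L(1)|$ for all monomials $\mu$. Then $\Phi$ has a complex solution $\zeta$ with $[\mathbb F(\zeta):\mathbb F]\le r$ and $\|\zeta\|_\infty\le2RC$.*

*Proof.* We work with coefficients in $\mathbb F$. The ranks of the form $L(fg)$ on $\mathcal P_R,\mathcal P_{R+2},\dots,\mathcal P_{3R}$ are nondecreasing and lie in $\{1,\dots,R\}$. Hence the ranks on $\mathcal P_t$ and $\mathcal P_{t+2}$ agree for some $R\le t\le3R-2$. Let $Q$ be the quotient of $\mathcal P_{t+2}$ by the kernel of the form. Then $1\le\dim Q\le r$, and $\mathcal P_t$ maps onto $Q$. Thus $[f]=0$ if and only if $L(fg)=0$ for all $g\in\mathcal P_t$.

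By this criterion, the rule $M_i[f]=[X_if]$ for $f\in\mathcal P_{t+1}$ defines linear operators on $Q$. Testing on $\mathcal P_t$ shows that they commute and that $p(M)=0$ for all $p\in\Phi$. Triangularize them simultaneously over $\mathbb C$. Their $l$-th diagonal entries form a solution $\zeta^{(l)}$. The algebra $\mathbb F[M]$ has the cyclic vector $[1]$, so its dimension is $\dim Q$. It maps onto $\mathbb F[\zeta^{(l)}]$, which gives the degree bound for every $l$.

Suppose that each $\zeta^{(l)}$ has a coordinate $i_l$ of absolute value greater than $2RC$. Put
$$q=\prod_l\big(1-X_{i_l}/\zeta^{(l)}_{i_l}\big).$$
The $l$-th factor of $q(M)$ is triangular with a zero in the $l$-th diagonal position, so $q(M)=0$. Since $\deg q\le R\le t$, we get $[q]=q(M)[1]=0$ and hence $L(q)=0$. Expanding $q$ and using $C\ge1$ gives the contradiction
$$1\le C\Big(\big(1+\tfrac1{2RC}\big)^R-1\Big)<1.\qquad\square$$

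**Data Curves.** We place data along polynomial curves of degree at most $d$, sampled at the parameters $\Theta=\{\frac1N,\frac2N,\dots,1\}$. Put $K=(d+1)(2N)^d$. For a polynomial or an affine function, $\|\cdot\|$ denotes the sum of the absolute values of its coefficients.

**Lemma 17.**

1. *A polynomial $P$ of degree at most $d$ satisfies $|P(\theta)|\ge\|P\|/K$ for all but at most $d$ values $\theta\in\Theta$.*
2. *Feed a curve of degree at most $d$ into a network with $h$ hidden layers and width $w$. Then the parameter line splits into at most $(2dw+1)^h$ intervals on which the set of active neurons is constant.*

*Proof.* The Lagrange polynomials of any $d+1$ points of $\Theta$ have norm at most $(2N)^d$. Interpolating at $d+1$ exceptional points would thus give $\|P\|<\|P\|$, which proves (1). For (2), consider an interval on which the earlier layers are constant in this sense. There, each preactivation of the next layer is a polynomial of degree at most $d$. The roots of the nonzero ones split the interval into at most $2dw+1$ intervals, counting single points. $\square$

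### 8.2 Two-Layer Networks

Fix a finite $k>\rho$; for $k=\infty$, use $\lfloor\rho\rfloor+1$ outputs. Put $r=\lfloor\rho\rfloor$, $R=2k^2$ and $D=3R$. Let $\Phi$ be any system.

#### 8.2.1 Multipliers

**Lemma 18.** *There are a polynomially bounded integer $\Delta$ and integer vectors $c_1,c_2,\ldots\in\mathcal P_D^k$, computable in polynomial time, with the following property. Every nonzero homogeneous polynomial of degree at most $k$ on $\mathcal P_D^k$ vanishes at $c_j$ for at most $\Delta$ indices $j$.*

*Proof.* Let $n'=\dim\mathcal P_D^k$, $W=k(n')^k+1$ and $e_i=\sum_{l=1}^k i^lW^{l-1}$. Give $c_j$ the coordinates $j^{e_1},\dots,j^{e_{n'}}$. For a sum of at most $k$ numbers $e_i$, the digits in base $W$ are the first $k$ power sums of the indices. By Newton's identities, they determine the multiset of indices. Thus distinct monomials become distinct powers of $j$, and we can take $\Delta=k\max_ie_i$. $\square$

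Choose an integer $b$, and put $g=\lceil\log_2(4kb)\rceil$ and $m=b+(g+1)(k+1)$. Since $\rho<r+1$, some $b=O(\Delta)$ satisfies
$$m\le2b\qquad\text{and}\qquad b-\frac{\rho m}{r+1}>\Delta.\tag{1}$$

#### 8.2.2 Global Construction

Let $I\subseteq\mathcal P_{3D}$ be spanned by the products $pf$ with $p\in\Phi$ and $f\in\mathcal P_{3D-2}$. Put $E=(\mathcal P_{3D}/I)^k$ and fix a rational basis of $E$. We regard each $y\in\mathbb R^k$ as an element of $E$ consisting of constant polynomials. An input of the network is a tuple
$$(\sigma,u,u',f)\in\mathbb R^g\times E\times E\times\mathcal P_{2D}^{\,b}.$$
For a solution $\alpha$ of $\Phi$, the intended output is
$$u(\alpha)+\sum_{i=0}^{g-1}2^i\,\mathbf 1[\sigma_i>0]\,u'(\alpha)+\sum_{j=1}^b c_j(\alpha)\operatorname{ReLU}\big(f_j(\alpha)\big).\tag{2}$$
We choose inputs on which (2) does not depend on $\alpha$.

Assign the distinct exponents $1,\dots,d$ to the coordinates of $\mathbb R^g\times E\times\mathbb R^k\times\mathcal P_{2D}^{\,b}$. Let $\sigma(\theta)$, $u'(\theta)$ and $y(\theta)$ be the vectors of the corresponding powers of $\theta$. Define polynomials $w_1(\theta),\dots,w_b(\theta)$ in the same way, but divided by $2d$. Then $\|w_j(\theta)\|\le\frac12$ for $\theta\in\Theta$.

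**Base curves.** For an integer $0\le\beta<2^g$, obtain $\sigma^\beta(\theta)$ from $\sigma(\theta)$ by negating the coordinates at which $\beta$ has binary digit $0$. Put
$$x_\beta(\theta)=\big(\sigma^\beta(\theta),\,-\beta u'(\theta),\,u'(\theta),\,0\big).$$

**Tests.** A *test* is a triple $q=(j,\pi,\pm)$. Here $1\le j\le b$, and $\pi$ is $2+\mu$ or $2-\mu$ for a monomial $\mu\in\mathcal P_{2D}$. With $\kappa=1/(8dK)$, define $f^q(\theta)$ by
$$f^q_j=\pm\kappa\big(\pi+w_j(\theta)\big),\qquad f^q_i=-1+w_i(\theta)\quad(i\ne j).$$
The *displacement* of the test is
$$z_q(\theta)=\begin{cases}\big(0,\ y(\theta)-c_jf^q_j,\ 0,\ f^q\big)&\text{for the sign }+,\\[2pt] \big(0,\ y(\theta),\ 0,\ f^q\big)&\text{for the sign }-.\end{cases}$$

**Scales.** Let the integer $C\ge1$ bound the absolute values of all coordinates of the $x_\beta(\theta)$ and $z_q(\theta)$. Put $M=2^{g+3}dCK/\kappa$. The *scales* are the $km$ numbers $M^{-1},M^{-3},\dots,M^{-2km+1}$.

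For every $\beta$, test $q$, scale $\delta$ and $\theta\in\Theta$, we create the data point
$$\big(x_\beta(\theta)+\delta z_q(\theta);\ \delta y(\theta)\big).$$
If $n_0$ is the number of tests, we take
$$N=1+2n_0d(2dkm+1)+kmd(2+n_0+b).$$
This number does not depend on $K$, $\kappa$ or $M$. Hence there are polynomially many data points, each of polynomial length.

**Lemma 19.** *If $\Phi$ has a solution $\alpha\in[-1,1]^n$, then a network of width $m$ with weights in $\mathbb Q(\alpha)$ fits the data.*

*Proof.* By Lemma 8, the first term of (2) and each of the $g$ gated terms need $k+1$ neurons. The last sum needs $b$ neurons. On a data point, the gated terms sum to $\beta u'(\alpha)$, which cancels the contribution of $x_\beta$ to $u(\alpha)$. Furthermore, $f_i^q(\alpha)>0$ holds exactly if $i=j$ and the sign of $q$ is $+$. In that case the $j$-th neuron cancels the term $-\delta c_jf_j^q$. What remains is $\delta y(\theta)$. $\square$

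#### 8.2.3 Separating the Neurons

Now consider any fitting network of width $\rho m$. Write the preactivation of neuron $v$ as $\ell_v+a_v$. Here $\ell_v$ is affine in $(\sigma,u,u')$, and $a_v(f)=\sum_ja_{v,j}(f_j)$ is linear. Let $o_v\in\mathbb R^k$ be the vector of its output weights. We discard neurons whose preactivation is identically zero.

For a linear map $Z\colon E\to\mathbb R^k$ and $c\in\mathcal P_D^k$, define
$$Z_c\colon\mathcal P_{2D}\to\mathbb R^k,\qquad f\mapsto Z(cf).$$
In the intended network, $Z$ is evaluation at $\alpha$, and $Z_{c_j}$ is the contribution of a single neuron. The next lemma shows that every fitting network replaces each such neuron by a separate group.

**Lemma 20.** *There are a linear map $Z\colon E\to\mathbb R^k$ with $Z(y)=y$ for $y\in\mathbb R^k$, a parameter $\theta\in\Theta$, and pairwise disjoint sets $H_1,\dots,H_b$ of neurons with the following property. For every $j$ and $\pi$, there are $\varepsilon_v\in\{-1,0,1\}$ such that*
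$$Z_{c_j}=\sum_{v\in H_j}\varepsilon_v\,o_v\,a_{v,j},\tag{3}$$
*and $\varepsilon_v\,a_{v,j}(\pi+w_j(\theta))>0$ whenever $\varepsilon_v\ne0$. The entries of $Z$ lie in the field generated by the weights.*

*Proof.* We choose two base curves, a scale and a parameter, and then compare linear pieces of the network.

*Two base curves.* Let $n_\beta$ be the norm of the polynomial $\theta\mapsto\ell_v(x_\beta(\theta))$. Let $A$ and $A'$ be the weight vectors of $\ell_v$ on $u$ and $u'$. Up to signs, the coefficients of this polynomial are the bias, the weights on $\sigma$, and the entries of $A'-\beta A$. For $\beta\ne\beta'$ this gives $\|A\|\le n_\beta+n_{\beta'}$, and hence $\|\ell_v\|\le2^{g+1}(n_\beta+n_{\beta'})$. So $n_\beta\ge2^{-g-2}\|\ell_v\|$ for all but at most one $\beta$. Since $2^g\ge\rho m+2$, we can fix two values $\beta_1\ne\beta_2$ that satisfy this bound for all neurons.

*A scale.* The intervals $(\delta/M,\delta M)$ are disjoint, and there are more scales than neurons. Fix $\delta$ such that its interval contains no ratio $\|\ell_v\|/\|a_v\|$. Then each neuron is either *outer*, meaning $\|\ell_v\|\ge\delta M\|a_v\|$, or *inner*, meaning $\|\ell_v\|\le\delta\|a_v\|/M$.

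*A parameter.* By Lemma 17 and the choice of $N$, some $\theta\in\Theta$ has two properties. First, for all $v,q,j$ and $\beta\in\{\beta_1,\beta_2\}$,
$$|\ell_v(x_\beta(\theta))|\ge\frac{\|\ell_v\|}{2^{g+2}K},\qquad |a_v(f^q(\theta))|\ge\frac{\kappa\|a_v\|}{2dK},\tag{4}$$
$$\Big|\sum_{i\ne j}a_{v,i}\big(-1+w_i(\theta)\big)\Big|\ge\frac1{2dK}\sum_{i\ne j}\|a_{v,i}\|.\tag{5}$$
Second, on each of the $2n_0$ curves $x_\beta+\delta z_q$, the set of neurons active at $\theta$ occurs for at least $d+1$ parameters in $\Theta$.

Consider the point $x_\beta(\theta)+\delta z_q(\theta)$. The preactivation of an outer neuron differs from $\ell_v(x_\beta(\theta))$ by at most $2C\|\ell_v\|/M$. That of an inner neuron differs from $\delta a_v(f^q(\theta))$ by at most $2C\delta\|a_v\|/M$. By (4) and the choice of $M$, neither error changes the sign. Thus the state of an outer neuron depends only on $\beta$, and the state of an inner neuron depends only on $q$.

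*Linear pieces.* Let $G_{\beta,q}$ be the linear part of the affine map computed by the neurons active at this point. That affine map fits $d+1$ points of the data curve, so it fits the curve identically in $\theta$. Let $Z_{\beta,q}$ be the restriction of $G_{\beta,q}$ to the input $u$. For $q=(j,\pi,\pm)$, comparing coefficients of powers of $\theta$ shows:

- $Z_{\beta,q}(y)=y$ for all $y\in\mathbb R^k$;
- on the input $u'$, the map $G_{\beta,q}$ equals $\beta Z_{\beta,q}$;
- on the input $f_j$, it equals $f_j\mapsto Z_{\beta,q}(c_jf_j)$ for the sign $+$, and zero for the sign $-$.

For two tests $q,q'$, only inner neurons contribute to $G_{\beta,q}-G_{\beta,q'}$. So this difference is the same for $\beta_1$ and $\beta_2$. If $Y$ is its restriction to $u$, then its restriction to $u'$ equals both $\beta_1Y$ and $\beta_2Y$. Hence $Y=0$, and $Z=Z_{\beta_1,q}$ does not depend on $q$.

*The groups.* Let $H_j$ consist of the neurons with $\|a_{v,j}\|>\sum_{i\ne j}\|a_{v,i}\|$. These sets are disjoint. Take $q=(j,\pi,+)$ and $q'=(j,\pi,-)$. Restricting $G_{\beta_1,q}-G_{\beta_1,q'}$ to $f_j$ gives $Z_{c_j}=\sum_v\varepsilon_vo_va_{v,j}$, where $\varepsilon_v$ records the change in the state of $v$.

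If $\varepsilon_v\ne0$, then $v$ is inner, and $a_v(f^q)$ and $a_v(f^{q'})$ have opposite signs. These two inputs differ only in the sign of $f_j$. Therefore the left side of (5) is strictly less than
$$\varepsilon_v\,\kappa\,a_{v,j}(\pi+w_j(\theta))\le4\kappa\|a_{v,j}\|=\frac{\|a_{v,j}\|}{2dK}.$$
This proves the sign condition, and (5) shows that $v\in H_j$. $\square$

#### 8.2.4 Extracting a Solution

We use a classical observation of Flanders [10].

**Lemma 21.** *Let $A_0$ have maximum rank in a linear space of real matrices. If $\varphi^\top A_0=0$ and $A_0f=0$, then $\varphi^\top Af=0$ for every $A$ in the space.*

*Proof.* Choose bases in which $A_0$ is an identity block padded with zeros. Border this block by one further row and column. The corresponding minor of $A_0+tA$ vanishes identically in $t$. Its linear coefficient is the entry of $A$ in that row and column. $\square$

**Lemma 22.** *Suppose that a network of width $\rho m$ with weights in $\mathbb F\subseteq\mathbb R$ fits the data.*

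1. *The system $\Phi$ has a complex solution $\zeta$ with $[\mathbb F(\zeta):\mathbb F]\le r$.*
2. *If $r=2$, then $\Phi$ has a real solution, or a complex solution with $\|\zeta\|_\infty\le8R$.*

*Proof.* Apply Lemma 20. By (1), more than $\Delta$ indices $j$ satisfy $|H_j|\le r$. For these, (3) gives $\operatorname{rank}Z_{c_j}\le r$. The minors of $Z_c$ of order $r+1$ are homogeneous in $c$ of degree $r+1\le k$. By Lemma 18, they vanish identically. So the linear space of all maps $Z_c$ has maximum rank $r'\le r<k$.

For $\varphi\in\mathbb R^k$ and $1\le i\le k$, put $L_{\varphi,i}(f)=\varphi^\top Z(f\mathbf e_i)$, where $\mathbf e_i$ is the $i$-th unit vector. This functional vanishes on $I$, and $L_{\varphi,i}(1)=\varphi_i$. Call $\varphi$ *special* if $\varphi^\top Z_c=0$ for some $Z_c$ of rank $r'$. In that case, Lemma 21 shows that $L_{\varphi,i}(f'f)=0$ for all $f'\in\mathcal P_D$ and $f\in\ker Z_c$. Thus, for special $\varphi$,
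$$\text{the form }L_{\varphi,i}(f'f)\text{ on }\mathcal P_D\times\mathcal P_{2D}\text{ has rank at most }r'.\tag{6}$$

The maximum rank is attained at a rational $c$. Since $r'<k$, there is a special $\varphi\in\mathbb F^k$ with some $\varphi_i\ne0$. Then $L_{\varphi,i}$ is a pseudo-solution of order $D$ and rank at most $r'$. Lemma 16 proves the first statement.

Now let $r=2$ and assume that $\Phi$ has no real solution. By Lemma 16 with $\mathbb F=\mathbb R$, there is no pseudo-solution of order $D$ and rank one. In particular, $r'=2$.

We claim that the special vectors span $\mathbb R^k$. Otherwise, let $\Pi$ be the orthogonal projection onto their span. The image of every $Z_c$ of rank two contains $\ker\Pi\ne0$. Hence $\Pi Z_c$ has rank at most one for these $c$, and by density for all $c$. Choose $c$ for which both $Z_c$ and $\Pi Z_c$ have maximum rank, and choose $\varphi\ne0$ with $\varphi^\top Z_c=0$. Since $\varphi^\top\Pi=\varphi^\top$, Lemma 21 for the space of maps $\Pi Z_c$ gives (6) with the bound one. This yields a pseudo-solution of rank one, a contradiction.

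By Lemma 18, at most $\Delta$ of the maps $Z_{c_j}$ have rank below two. So some $j$ satisfies $|H_j|=\operatorname{rank}Z_{c_j}=2$. Write $H_j=\{v,v'\}$. By (3), the vectors $o_v,o_{v'}$ are independent, and $\varepsilon_v\ne0$ for every $\pi$. Choose $\psi$ with $\psi^\top o_v=1$ and $\psi^\top o_{v'}=0$, and put $L=\psi^\top Z_{c_j}$. Then $L=\varepsilon_va_{v,j}$ for every $\pi$. Therefore
$$L\big(2\pm\mu+w_j(\theta)\big)>0\qquad\text{for all monomials }\mu\in\mathcal P_{2D}.$$
Since $\|w_j(\theta)\|\le\frac12$, it follows that $\max_\mu|L(\mu)|<4L(1)$.

Finally, $\psi$ is a sum of at most $k$ special vectors. Thus $L(f'f)$ is a sum of at most $k^2$ forms $L_{\varphi,i}(f'\cdot c_{j,i}f)$. By (6), $L$ is a pseudo-solution of rank at most $2k^2=R$. Lemma 16 gives a solution of norm at most $8R$. $\square$

*Proof of Theorem 3.* The upper bounds were shown in Section 7. For ∃ℂ-hardness, apply the construction to the system from Lemma 14(1). Lemmas 19 and 22(1) show that this is a reduction. For $2\le\rho<3$, use the system from Lemma 14(2) with $2^{2^e-1}\ge8R$, and apply Lemmas 19 and 22(2). $\square$

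### 8.3 Deep Networks

Fix $h\ge2$ and $\rho$. In this section, put $T=\lceil6\rho\rceil+1$ and $R=T^2$. Given an instance of Disk-HN, let $e$ be the maximum of its length and a large constant. Let $\Phi$ be the system from Lemma 14(2), and put $B=2^{2^{e-1}}$. Each number of size $2^{\operatorname{poly}(e)}$ that occurs below is then much smaller than $B$.

#### 8.3.1 Approximate Pseudo-Solutions

Labels in $\{0,1\}$ will enforce equations only up to an exponentially small error. We first determine a precision that suffices, and then amplify the error bound to reach it.

Let $S$ be the set of triples $(L,Y,\omega)$ of the following kind. The functional $L$ is defined on $\mathcal P_{6R}$, the matrix $Y$ has rank at most $R$ and is indexed by the monomials of $\mathcal P_{3R}$, and $\omega\ge1$. For all $p\in\Phi$ and all monomials $\mu,\nu$ of appropriate degrees, we require
$$L(1)\ge\tfrac12,\qquad|L(\nu)|\le B,\qquad\omega|L(p\nu)|\le1,\qquad\omega|L(\mu\nu)-Y_{\mu\nu}|\le1.$$

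In the no-case, $S$ is bounded. Otherwise, a limit point for $\omega\to\infty$ would be a pseudo-solution of rank at most $R$. Lemma 16 would then give a solution of norm at most $4RB\le2^{2^e-1}$.

Using minors for the rank and repeated squaring for $B$, the set $S$ has a description of constant degree and length $\operatorname{poly}(e)$. By Theorem 11, we can fix $s\ge e$, polynomial in $e$, such that
$$\text{in the no-case, every triple in }S\text{ has }\omega<2^{2^s}.\tag{7}$$

Introduce new variables $\xi_0,\dots,\xi_s$ with intended values $v_l=2^{-2^l}$, and set $\xi_{s+1}=0$. The *relations* are the polynomials of $\Phi$, the polynomial $\xi_0-\frac12$, and $\xi_{l+1}-\xi_l^2$ for $0\le l\le s$. The intended values violate the last relation, but only by $v_s^2$. Let $\mathcal Q_t$ be the space of polynomials of degree at most $t$ in $X$ and $\xi$. Put $\tau=\frac14(9R)^{-s}$.

A functional $L$ on $\mathcal Q_{16R}$ is *admissible* if
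$$|L(\xi_s)-1|\le\tau,\qquad|L(p\nu)|\le\tau,\qquad|L(\xi_s\nu)|\le B-1$$
for all relations $p$ and all monomials $\nu\in\mathcal Q_{16R-2}$. These conditions are convex. For a monomial $\mu\in\mathcal Q_{8R}$, let $\mu L$ be the functional $f\mapsto L(\mu f)$ on $\mathcal Q_{8R}$. Distances between functionals are Euclidean in monomial coordinates.

**Lemma 23.** *In the no-case, there is no admissible $L$ such that all $\mu L$ lie within distance $\tau$ of a common subspace of dimension at most $R$.*

*Proof.* Suppose that $L$ is such a functional. Fix a monomial $\nu\in\mathcal P_{6R}$. Let $\varepsilon_l$ be the maximum of $|L((\xi_l-v_l)\nu\mu)|$ over the monomials $\mu$ in $\xi$ of degree at most $R$. Then $\varepsilon_0\le\tau$. We claim that for monomials $\mu$ in $\xi$ of degree $R+1$,
$$|L((\xi_l-v_l)\nu\mu)|\le R\varepsilon_l+(4R+2)\tau.\tag{8}$$

If $\mu$ contains a square $\xi_i^2$, replace it by $\xi_{i+1}$. This lowers the degree and gives the better bound $\varepsilon_l+2\tau$.

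Otherwise, $\mu$ is a product of $R+1$ distinct variables $\xi_i$. The projections of the corresponding functionals $\xi_iL$ onto the subspace are linearly dependent. So there are coefficients $|a_i|\le1$, with $a_{i_0}=1$ for some $i_0$, such that $\sum_ia_i\xi_iL$ has norm at most $(R+1)\tau$. Its value on $(\xi_l-v_l)\nu\mu/\xi_{i_0}$ is at most $2(R+1)\tau$ in absolute value. The term $i=i_0$ is the one in (8). Each of the other $R$ terms contains a square and is bounded by $\varepsilon_l+2\tau$. This proves (8).

The identity
$$\xi_{l+1}-v_{l+1}=(\xi_{l+1}-\xi_l^2)+(\xi_l-v_l)(\xi_l+v_l)$$
now gives $\varepsilon_{l+1}\le(R+1)\varepsilon_l+(4R+3)\tau$ for $l<s$. By induction, $\varepsilon_s\le(9R)^s\tau=\frac14$. In particular,
$$|L(\xi_s\nu)-v_sL(\nu)|\le\tfrac14\qquad\text{for all monomials }\nu\in\mathcal P_{6R}.$$
Let $L'$ be the restriction of $v_sL$ to $\mathcal P_{6R}$. Then $L'(1)\ge\frac12$ and $|L'(\nu)|\le B$. Moreover, $L'$ satisfies the equations and the rank condition up to the error $v_s\tau$. It therefore gives a triple in $S$ with $\omega=1/v_s=2^{2^s}$, contradicting (7). $\square$

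#### 8.3.2 Global Construction

Let $b$ be the number of tuples $J=(\mu_1,\dots,\mu_T)$ of monomials in $\mathcal Q_{8R}$, and put $m=3Tb$. The input consists of:

- blocks $U_1,\dots,U_{Tb}$, each a copy of $\mathcal Q_{16R}$;
- blocks $W_1,\dots,W_b$, each a copy of $\mathcal Q_{8R}^{\,T}$;
- one-hot encodings of an index $i\le Tb$, an index $j\le b$ and a tuple $J$.

For each triple $(i,j,J)$ we list $d$ direction vectors $z_1,\dots,z_d$. Their number is the same for all triples. With a large integer $\Omega$, they are:

- **(a)** $\Omega$ times each coordinate vector of each block other than $U_i$ and $W_j$;
- **(b)** $\Omega p\nu$ in $U_i$, for each relation $p$ and monomial $\nu\in\mathcal Q_{16R-2}$;
- **(c)** $\Omega\nu$ in the $t$-th component of $W_j$ together with $-\Omega\mu_t\nu$ in $U_i$, for each $t\le T$ and monomial $\nu\in\mathcal Q_{8R}$;
- **(d)** $\xi_s\nu/(6d)$ in $U_i$, for each monomial $\nu\in\mathcal Q_{16R-2}$.

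Let $z_0$ be the vector with $\xi_s$ in $U_i$, and let $\chi$ contain the one-hot encodings of $(i,j,J)$. For $y\in\{0,1\}$ and $\theta\in\Theta$, we create the data point
$$\Big(\chi+yz_0+\sum_{l=1}^d\theta^lz_l;\ y\Big).$$

We take $N=1+2d(2d\lceil\rho m\rceil+1)^{h+1}$, which fixes $K$. Then we choose $\Omega=2^{\operatorname{poly}(e)}$ such that $\eta=K/\Omega$ satisfies $(5+2\|p\|)\eta\le\tau$ for all relations $p$. The construction takes polynomial time. Since $e$ is large, we have $6dK+2\le B$ and $d\Omega v_s\le\frac16$.

**Lemma 24.** *In the yes-case, a network with $h$ hidden layers and width $m$ fits the data.*

*Proof.* Let $\alpha\in[-1,1]^n$ be a solution, and let $\operatorname{ev}$ be evaluation at $(\alpha,v_0,\dots,v_s)$. The input contains $2Tb$ polynomials. For each such polynomial $f$, the first layer has a neuron with preactivation $\operatorname{ev}(f)\pm\lambda$. The sign is $+$ exactly if the block of $f$ is selected, and $\lambda$ is large. Another $b$ neurons pass on the encoding of $J$.

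Let $u$ and $(g_1,\dots,g_T)$ be the contents of the selected blocks. Summing over blocks and subtracting $\lambda$ recovers their evaluations. So for each tuple $J$, the quantity
$$A_J=\frac1{v_s}\Big(\operatorname{ev}(u)+\sum_{t=1}^T\operatorname{ev}(\mu_t)\operatorname{ev}(g_t)\Big)$$
is an affine function of the first layer. Consider a data point that selects $J$. Directions (a) and (c) contribute zero to $A_J$. Directions (b) contribute at most $d\Omega v_s$ in absolute value, and directions (d) at most $\frac16$. Hence $|A_J-y|\le\frac13$, and
$$y=\operatorname{ReLU}(3A_J-1)-\operatorname{ReLU}(3A_J-2).$$
The second layer contains these two neurons for each $J$, with a large negative offset unless $J$ is selected. Any further layers pass on their values. $\square$

#### 8.3.3 Extracting a Functional

We use Lovász's colorful Helly theorem.

**Theorem 25** (see [4]). *Consider $T$ finite families of convex sets in a real vector space of dimension less than $T$. If every choice of one set from each family has a common point, then all sets of some family have a common point.*

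**Lemma 26.** *In the no-case, no network with $h$ hidden layers and width $\rho m$ fits the data.*

*Proof.* Suppose that one does. Let $\Lambda$ be the span of the weight vectors of its first hidden layer, so $\dim\Lambda\le\rho m$.

*Two small subspaces.* Restrict $\Lambda$ to the blocks $U_1,\dots,U_{Tb}$, and let $\Pi$ be the orthogonal projection onto the resulting space. Its trace is at most $3\rho Tb$, so some diagonal block $\Pi_{ii}$ has trace at most $3\rho$. Let $\Lambda_U$ be spanned by the eigenvectors of $\Pi_{ii}$ with eigenvalue at least $\frac12$. Then $\dim\Lambda_U\le6\rho<T$.

Suppose that a vector of $\Lambda$ has component $L$ on $U_i$ and norm at most $\eta$ on the other $U$-blocks. Then $\langle L,L-\Pi_{ii}L\rangle\le\eta^2$, so $L$ lies within $2\eta$ of $\Lambda_U$. In the same way, we obtain an index $j$ and a space $\Lambda_W$ of functionals on $W_j$, of dimension at most $6\rho T\le R$. Let $\Lambda_t$ be its restriction to the $t$-th component.

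For $t\le T$ and a monomial $\mu\in\mathcal Q_{8R}$, define the convex set
$$C_{t,\mu}=\{L\in\Lambda_U: L\text{ is admissible and }\operatorname{dist}(\mu L,\Lambda_t)\le\tau\}.$$
We show that $C_{1,\mu_1}\cap\dots\cap C_{T,\mu_T}\ne\emptyset$ for every tuple $J$.

*A separating neuron.* Treat the output minus $\frac12$ as the preactivation of an additional last neuron. Consider the two data curves of $(i,j,J)$. By Lemma 17(2), there are $d+1$ parameters in $\Theta$ on which the active set is constant along each curve. The two active sets differ, because the labels differ. Take a neuron that distinguishes them in the earliest possible layer.

On all these points, its preactivation is one affine function $\ell$, whose linear part $a$ lies in $\Lambda$. Since $\ell$ is positive on exactly one point of each pair, $a(z_0)\ne0$, and $|\ell|\le|a(z_0)|$ at these points. Rescale so that $a(z_0)=1$. Then Lemma 17(1) gives
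$$\sum_{l=1}^d|a(z_l)|\le K.$$

Let $L^0$ be the component of $a$ on $U_i$, and let $L^1,\dots,L^T$ be its components on $W_j$. We have $L^0(\xi_s)=1$. The four kinds of directions give:

- **(a)** $L^0$ is within $2\eta$ of $\Lambda_U$, and each $L^t$ is within $2\eta$ of $\Lambda_t$;
- **(b)** $|L^0(p\nu)|\le\eta$;
- **(c)** $\mu_tL^0$ is within $\eta$ of $L^t$;
- **(d)** $|L^0(\xi_s\nu)|\le6dK$.

Let $L$ be the projection of $L^0$ onto $\Lambda_U$. By the choice of $\eta$, it is admissible, and $\operatorname{dist}(\mu_tL,\Lambda_t)\le5\eta\le\tau$ for every $t$. So $L$ lies in the required intersection.

By Theorem 25, there are an index $t$ and a functional that belongs to $C_{t,\mu}$ for all $\mu$. This contradicts Lemma 23. $\square$

*Proof of Theorem 4.* Proposition 13 gives the upper bound. Lemmas 24 and 26 reduce Disk-HN to $\mathrm{Train}(h,1,\rho)$. For more outputs, pad the labels with zeros. $\square$

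## 9 Algebraic Universality

The two-layer reduction keeps track of the field generated by the weights, so it only remains to choose the system.

*Proof of Theorem 7.* Dividing $\alpha$ by a positive integer changes neither $\mathbb Q[\alpha]$ nor the degrees of the factors of its minimal polynomial. So assume $|\alpha|\le1$. Let $\sum_{l=0}^na_lX^l$ be the minimal polynomial, with integer coefficients. Apply the construction of Section 8.2 to the system
$$X_{l+1}=X_1X_l\quad(1\le l<n),\qquad a_0+\sum_{l=1}^na_lX_l=0.$$
It has the solution $(\alpha,\alpha^2,\dots,\alpha^n)\in[-1,1]^n$. Lemma 19 gives a fitting network of width $m$ over $\mathbb Q[\alpha]$.

Conversely, a fitting network of width $\rho m$ over $\mathbb F$ yields a solution $\zeta$ with $[\mathbb F(\zeta):\mathbb F]\le\rho$, by Lemma 22(1). The minimal polynomial of $\zeta_1$ over $\mathbb F$ is the required factor. $\square$

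## References

[1] M. Abrahamsen, L. Kleist, T. Miltzow. Training neural networks is ∃ℝ-complete. NeurIPS 2021.

[2] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, P. B. Miltersen. On the complexity of numerical analysis. *SIAM J. Comput.* 38, 2009.

[3] R. Arora, A. Basu, P. Mianjy, A. Mukherjee. Understanding deep neural networks with rectified linear units. ICLR 2018.

[4] I. Bárány. A generalization of Carathéodory's theorem. *Discrete Math.* 40, 1982.

[5] S. Basu, M.-F. Roy. Bounding the radii of balls meeting every connected component of semi-algebraic sets. *J. Symbolic Comput.* 45, 2010.

[6] D. Bertschinger, C. Hertrich, P. Jungeblut, T. Miltzow, S. Weber. Training fully connected neural networks is ∃ℝ-complete. NeurIPS 2023. arXiv:2204.01368.

[7] C. Brand, R. Ganian, M. Rocton. New complexity-theoretic frontiers of tractability for neural network training. NeurIPS 2023.

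[8] R. Curto, L. Fialkow. Solution of the truncated complex moment problem for flat data. *Mem. Amer. Math. Soc.* 119, 1996.

[9] J. Dorfer, B. Hahn, J. C. Kirn, T. Miltzow, B. Vogtenhuber. Hardness of approximation in ∃ℝ: Collinearity logic, order types, and stretchability. arXiv:2612.05853.

[10] H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.* 37, 1962.

[11] V. Froese, C. Hertrich. Training neural networks is NP-hard in fixed dimension. NeurIPS 2023.

[12] V. Guruswami, X. Ren, S. Tang. Strong inapproximability for a promise rank problem. arXiv:2605.11545.

[13] S. Khot, R. Saket. On hardness of learning intersection of two halfspaces. STOC 2008.

[14] P. Koiran. Hilbert's Nullstellensatz is in the polynomial hierarchy. *J. Complexity* 12, 1996.

[15] M. Laurent, B. Mourrain. A generalized flat extension theorem for moment matrices. *Arch. Math.* 93, 2009.

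[16] R. Livni, S. Shalev-Shwartz, O. Shamir. On the computational efficiency of training neural networks. NeurIPS 2014.

[17] W. Maass. Bounds for the computational power and learning complexity of analog neural nets. *SIAM J. Comput.* 26, 1997.

[18] A. Meiburg. ∃ℝ ⊆ CH. arXiv:2610.10514.

[19] OpenAI. Existential–universal real sentences in the counting hierarchy. Preprint, github.com/openai/math, 2026.

[20] Y. Shitov. How hard is the tensor rank? arXiv:1611.01559.

[21] J. Stade. Probabilistically checkable proofs for the existential theory of the reals. arXiv:2605.23517.

[22] C. Zhang, S. Bengio, M. Hardt, B. Recht, O. Vinyals. Understanding deep learning (still) requires rethinking generalization. *Commun. ACM* 64, 2021.
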